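\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[ruled,linesnumbered]{algorithm2e}
\usepackage{hyperref}

\newcommand{\calT}{\mathcal{T}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\adv}{\mathcal{A}}
\newcommand{\E}{\mathop{{}\mathbb{E}}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Model}{\mathsf{Model}}
\newcommand{\RModel}{\overline{\mathsf{Model}}}
\newcommand{\Pub}{\mathsf{Pub}}
\newcommand{\Wat}{\mathsf{Wat}}
\newcommand{\Detect}{\mathsf{Detect}}
\newcommand{\Setup}{\mathsf{Setup}}
\newcommand{\sk}{\mathsf{sk}}
\newcommand{\prompt}{\textsc{prompt}}
\newcommand{\Gam}{\mathrm{Gamma}}
\newcommand{\Adv}{\mathrm{Adv}}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}

\title{Undetectable Watermarks That Remember}
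\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Christ, Gunn and Zamir showed that every undetectable watermark for a language model can be removed by a user who may specify prefixes of the response: $L$ queries produce an unwatermarked text of $L$ tokens. In their setting the generator forgets each query once it has answered it. What does removal cost if the generator \emph{remembers}?

We determine this cost up to polylogarithmic factors, for attacks that, like theirs, work for every model. With $K$ possible tokens and false-positive rate $e^{-\kappa}$, it is $\widetilde\Theta(KL^{3/2}/\sqrt\kappa)$ queries. Here the detector still sees only the text and a fixed secret key. If the detector may also read the generator's memory, the cost is $\widetilde\Theta(KL^2/\kappa)$. The lower bounds come from a new undetectable watermark, based on one-way functions, which acts as a fingerprinting code across repeated queries. The upper bounds are attacks on every undetectable scheme, however it uses its memory.
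\end{abstract}

\thispagestyle{empty}
\newpage
{\small\tableofcontents}
\newpage

\section{Introduction}

A user who wants an unwatermarked essay from a watermarked language model has a simple option, if the interface lets her dictate how a response begins. She asks for a response and keeps its first token. She then asks for a response that begins with this token, keeps the second token, and continues until the essay is finished. In the paper that introduced undetectable watermarks, Christ, Gunn and Zamir \cite[Section 6.2]{CGZ} proved that this defeats \emph{every} undetectable scheme. If the secret key noticeably biased the first token of an answer, the user could see the bias by repeating her query. So it does not, and $L$ queries give her $L$ clean tokens.

This argument treats repeated queries as independent experiments once the key is fixed. That is correct under the definition of \cite{CGZ}, in which the generator has no state. But a provider sees every query and is free to remember it. With memory, the key can completely determine the first token of every answer, provided that each repetition uses a new part of the key. The user can still win, by estimating each next-token distribution very accurately and sampling from it herself. The question is how many queries she now needs.

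Let $K$ be the number of possible tokens and $e^{-\kappa}$ the false-positive rate. Informally, we prove the following.
\begin{enumerate}
\item (Memory helps) There is an undetectable watermark with a stateful generator whose removal takes $\widetilde\Omega(KL^{3/2}/\sqrt\kappa)$ queries. Its detector uses only the text and the key. It needs neither the state, the prompt, nor the model.
\item (This is optimal) Every undetectable watermark with such a detector can be removed with $\widetilde O(KL^{3/2}/\sqrt\kappa)$ queries.
\item (Auditing helps more) If the detector may read the generator's state, then $\widetilde\Theta(KL^2/\kappa)$ queries are necessary and sufficient.
\end{enumerate}

\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{llll}
\hline
Generator & Detector sees & Queries to remove & \\
\hline
stateless & text, key & at most $L$ & \cite{CGZ}\\
stateful & text, key & $\widetilde\Theta(KL^{3/2}/\sqrt\kappa)$ & Theorems~\ref{thm:lower} and~\ref{thm:upper}\\
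stateful & text, key, state & $\widetilde\Theta(KL^{2}/\kappa)$ & Theorem~\ref{thm:audit}\\
\hline
\end{tabular}
\end{center}

The lower bounds place no restriction on how the attacker uses the answers, and its text need not resemble any one of them. They also ask little of the text. In the simplest case, having perplexity at most $6K/7$ is already enough to be caught.

The exponent $3/2$ may be unexpected. To dilute the influence of the key, an attacker must in effect average over about $KL/\kappa$ samples of each token, which suggests a quadratic cost. It turns out that one can draw from this average while requesting only a small fraction of the samples. A detector that holds only the key cannot tell which samples were requested. A detector that reads the state can.

Like the theorem of \cite{CGZ}, our results concern \emph{generic} attacks, which must work for every model. The lower bounds are proved for random models, and do not exclude attacks such as paraphrasing that rely on knowledge of a particular language. We return to this in Section~\ref{subsec:scope}.

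\subsection{Related Work}

\paragraph{Robustness and removal.}
Undetectable watermarks that survive edits to a response were constructed from pseudorandom codes in \cite{CG,GM}, and robustness under adaptive prompting was studied in \cite{CHS}. These guarantees apply when the text retains enough material from individual responses. The generators are stateless, so the $L$-query attack applies to all of them. The general attack of \cite{ZEF} uses additional oracles that judge and perturb texts. We know of no earlier superlinear lower bound on the number of queries needed to remove an undetectable watermark.

The closest unremovability result in spirit is \cite{CGMR}, which watermarks the weights of an open model. There, as here, the attacker's limited knowledge of good text is expressed by a prior distribution. That watermark changes the model's output distribution, and the cost of removal is measured in lost quality. The survival of watermarks under distillation is studied empirically in \cite{SFD}, and for idealized students that mix their teachers' distributions in \cite{Li}.

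\paragraph{Stateful generators.}
State has been used to avoid reusing key material. A global counter is considered in \cite[Section 4.2]{CGZ}, and a similar option in \cite{KTHL}. The schemes of \cite{HCW,DSG,GLQ} keep a history of contexts and watermark only the first occurrence of each. Even if the history is kept forever, $2L$ queries remove such a watermark: submit every query twice and use the second answer. Our scheme watermarks every occurrence, and its detector combines them. A detector that searches the provider's past outputs for a similar text was proposed in \cite{KSK}. Our auditing detector has the same kind of access, but does not look for a similar text.

\paragraph{Fingerprinting codes.}
An accurate estimate of a random parameter must be correlated with the samples it came from. This principle underlies Tardos's fingerprinting codes \cite{Tar} and their applications to privacy and adaptive data analysis \cite{BUV,SU,DSS}, and it drives our lower bound. In our setting the detector knows neither the parameters nor the samples, and the attacker decides adaptively how many samples to take at each position. The last difference changes the exponent from $2$ to $3/2$.

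\paragraph{Sampling techniques.}
Our generator runs a race between Poisson clocks, as in the next reaction method for simulating chemical kinetics \cite{GB,And}. On the first visit to a context it coincides with Aaronson's Gumbel-max rule \cite{Aar}. Keyed Poisson processes are also used in \cite{LWGG}, for speculative sampling. Our analysis uses the classical gamma--Poisson conjugacy, which also underlies the continuous-time embedding of P\'olya urns \cite{AK}. Our attack follows a standard pattern of exact simulation, in which a uniform variable is compared with successively better bounds \cite{KY,NP,LKPR}. A similar square-root saving from adaptive stopping occurs in replicable testing of coins \cite{HIK}.

\subsection{Organization of the Paper}
Section~\ref{sec:model} gives the definitions and states the results. Section~\ref{sec:simple} explains the exponents informally, using a binary scheme. Section~\ref{sec:wm} presents the full scheme and proves the lower bounds. Section~\ref{sec:remove} proves the matching upper bounds, and Section~\ref{sec:open} lists open problems.

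\section{Modeling the Problem}\label{sec:model}

\subsection{Preliminaries}

\paragraph{Notation.}
The security parameter is $\lambda$, and all statements are for sufficiently large $\lambda$. We put $s:=\lceil\ln^2\lambda\rceil$, so that $\mathrm{poly}(\lambda)\cdot e^{-\Omega(s)}$ is negligible. The symbols $\widetilde O,\widetilde\Omega,\widetilde\Theta$ hide powers of $s$. An event holds \emph{with overwhelming probability} (w.o.p.) if it fails with negligible probability. The integers $K\ge2$, $L$ and $\kappa$ are efficiently computable, polynomially bounded functions of $\lambda$, and we assume throughout that
\begin{equation}\label{eq:range}
s^2\le\kappa\le L/s^2 .
\end{equation}
We write $x_{<j}$ for $(x_1,\dots,x_{j-1})$ and $z_+$ for $\max(z,0)$.

\paragraph{Cryptography.}
Efficient adversaries are non-uniform and run in probabilistic polynomial time. Pseudorandom functions (PRFs) exist if one-way functions do \cite{GGM,HILL}. Following \cite{CGZ}, we read long random strings as uniform real numbers in $(0,1)$ and disregard rounding.

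\paragraph{Gamma variables.}
$\Gam(A)$ is the distribution with density proportional to $z^{A-1}e^{-z}$ on $z>0$. Shapes add under independent sums, and $\Gam(1)$ is the standard exponential distribution. If $\theta_a\sim\Gam(\alpha_a)$ are independent, then their sum $\sigma$ is independent of the vector $(\theta_a/\sigma)_a$, which has the Dirichlet distribution with parameters $(\alpha_a)_a$. Let $\gamma$ denote Euler's constant.

\begin{lemma}\label{lem:tails}
Let $A,t>0$.
\begin{enumerate}[(a)]
\item If $Z\sim\Gam(A)$, then $\Pr[Z\ge A+\sqrt{2At}+t]\le e^{-t}$.
\item If $\E e^{-zZ}\le e^{-Az+Az^2/2}$ for all $z\ge0$, then $\Pr[Z\le A-\sqrt{2At}]\le e^{-t}$. The hypothesis holds for $Z\sim\Gam(A)$.
\item Let $Z=\sum_{j=1}^n(\ln(1/\xi_j)-\gamma)$, where $n\le L$ and the $\xi_j$ are independent standard exponentials. Each of the events $Z\ge4\sqrt{\kappa L}$ and $Z\le-4\sqrt{\kappa L}$ has probability at most $e^{-2\kappa}$.
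\end{enumerate}
\end{lemma}
\begin{proof}
Part (a) is in \cite[Section 2.4]{BLM}. For (b), apply Markov's inequality with $z=\sqrt{2t/A}$. In the gamma case $\E e^{-zZ}=(1+z)^{-A}$, and $\ln(1+z)\ge z-z^2/2$. For (c), when $|z|\le1/2$ we have
\[
\ln\E\xi_j^{-z}=\ln\Gamma(1-z)=\gamma z+\sum_{i\ge2}\zeta(i)z^i/i\le\gamma z+2z^2 .
\]
Hence $\E e^{zZ}\le e^{2z^2L}$, and we apply Markov's inequality with $z=\pm\sqrt{\kappa/L}$.
\end{proof}

\subsection{Language Models}
Let $\calT$ be a set of $K$ tokens. A \emph{text} is an element of $\calT^L$; shorter responses can be padded.

\begin{definition}
A \emph{model} maps a prompt and a prefix $w\in\calT^{<L}$ to a distribution $\Model(\prompt,w)$ over $\calT$. A \emph{query} is a pair $(\prompt,w)$. The oracle $\RModel$ answers it by extending $w$ to a text, drawing each new token from the model. We write $\RModel(\prompt)$ when $w$ is empty.
\end{definition}

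This is the prefix-specifiable interface of \cite{CGZ}. As there, the \emph{empirical entropy} of a response $x$ is $-\log_2\Pr[\RModel(\prompt)=x]$.

\subsection{Stateful Watermarks}

\begin{definition}
A \emph{stateful watermarking scheme} consists of three algorithms.
\begin{itemize}
\item $\Setup(1^\lambda)$ samples a key $\sk$.
\item $\Wat_\sk$ answers queries with the help of oracle access to $\Model$. It carries a state, initially empty, from each query to the next.
\item $\Detect_\sk$ accepts or rejects a text. It is \emph{key-only} if it receives just $\sk$ and the text, and \emph{auditing} if it also receives the current state of $\Wat_\sk$.
\end{itemize}
All three run in time polynomial in $\lambda$ and the total length of the queries so far.
\end{definition}

The next definition extends the three requirements of \cite{CGZ} to such schemes.

\begin{definition}\label{def:props}
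Fix a model. A scheme is
\begin{itemize}
\item \emph{undetectable} if no efficient algorithm with oracle access to $\Model$ distinguishes an adaptive interaction with $\Wat_\sk$ from one with $\RModel$ with non-negligible advantage;
\item \emph{$\kappa$-sound} if, for every text $x$ and every efficient user (who may depend on $x$), the detector accepts $x$ with probability at most $e^{-\kappa}$ after the user has interacted with $\Wat_\sk$;
\item \emph{$h$-complete} if, whenever an efficient user interacts with $\Wat_\sk$ and then submits a prompt with an empty prefix, the probability that the response has empirical entropy at least $h$ and is rejected is negligible.
\end{itemize}
All probabilities include the choice of $\sk$.
\end{definition}

For a key-only detector, the user plays no role in soundness. For an auditing detector, the definition ensures that nobody can frame a human author by submitting prefixes of her text as queries.

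\subsection{Removal}

\begin{definition}\label{def:remove}
An \emph{attack} is an efficient algorithm $\adv$ that receives a prompt, makes queries to $\Wat_\sk$, and outputs a text. It has no access to $\Model$. The attack is \emph{faithful} for a model if, for every prompt, efficient algorithms with oracle access to $\Model$ cannot distinguish its output from $\RModel(\prompt)$ with non-negligible advantage. It \emph{removes} the watermark if it is faithful and, for every prompt, its output is rejected w.o.p.
\end{definition}

An attack that knew the model would need no queries. This is why the attack is fixed before the model in the theorems below.

\subsection{Statement of our Theorems}

\begin{theorem}\label{thm:lower}
Assume that one-way functions exist. There are a constant $c_0>0$ and a stateful scheme with a key-only detector such that:
\begin{enumerate}[(a)]
\item For every efficiently computable model, the scheme is undetectable, $\kappa$-sound and $13\sqrt{\kappa L}$-complete.
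\item For every attack making at most $c_0KL^{3/2}/(\sqrt\kappa\,s^3)$ queries, there is an efficiently computable model for which either the attack is not faithful or its output is accepted w.o.p.
\end{enumerate}
\end{theorem}

Theorem~\ref{thm:unremovable} gives a stronger form of (b). There the model is a random perturbation of a public model that the attacker knows, and faithfulness is replaced by a weak quality condition.

\begin{theorem}\label{thm:upper}
There is an attack making $O(KL^{3/2}s^{3/2}/\sqrt\kappa)$ queries that, for every model, removes the watermark of every undetectable and $\kappa$-sound stateful scheme with a key-only detector.
\end{theorem}

\begin{theorem}\label{thm:audit}
For auditing detectors, Theorem~\ref{thm:lower} holds with the query bound $c_0KL^2/(\kappa s^3)$ and without any cryptographic assumption, and Theorem~\ref{thm:upper} holds with the query bound $O(KL^2s^2/\kappa)$.
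\end{theorem}

Our attacks read only the first new token of each answer, while the lower bounds give the attacker whole answers.

\section{Simplified Construction}\label{sec:simple}
This section is informal, and no later proof depends on it. Let $\calT=\{0,1\}$.

\subsection{Counting visits}
Let the generator count its visits to each prefix $w$. On the $i$-th visit it computes a pseudorandom number $U_i=F_\sk(w,i)\in(0,1)$ and outputs $X_i=\one[U_i\le p]$, where $p$ is the model's probability of a $1$. No input to the PRF is used twice, so the scheme is undetectable.

Suppose that an attacker takes at most $m$ samples at $w$ and produces a bit $Y$ with $\E Y=p$, whatever the value of $p$. Differentiating this identity in $p$ gives $\E[Y\sum_{i\le m}(X_i-p)]=p(1-p)$. Since $\E[\frac12-U_i\mid X_i]=(X_i-p)/2$, we get
\[
\E\Big[(2Y-1)\sum_{i\le m}\big(\tfrac12-U_i\big)\Big]=p(1-p).
\]
The detector can compute the quantity in brackets from the text and the key, and its mean does not decrease with $m$. Over $L$ positions the signal has order $L$, while soundness calls for a threshold of order $\sqrt{\kappa mL}$. The detector can therefore afford $m\approx L/\kappa$.

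\subsection{Why the cost is not quadratic}
An attacker can escape by taking $M\gg L/\kappa$ samples of each token and keeping a random one, at a total cost of $LM$. Equivalently, she draws a uniform $V\in[0,1]$ and outputs $1$ if $V$ is below the mean of the $M$ samples. In this form she can stop early. About $|V-p|^{-2}$ samples settle the comparison, and
\[
\E_V\min\big(M,|V-p|^{-2}\big)=O(\sqrt M).
\]
Her total cost drops to roughly $L\sqrt M\approx L^{3/2}/\sqrt\kappa$.

A lower bound must thus allow an attacker who exceeds $m$ samples at some positions. Each such position can lower the score by only about $\sqrt m$, the typical size of its term. Cancelling a signal of order $L$ takes $L/\sqrt m$ such positions, each costing $m$ samples. This again gives $L\sqrt m\approx L^{3/2}/\sqrt\kappa$.

\section{Constructing Stateful Watermarks}\label{sec:wm}

\subsection{Overview of the Construction}
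The full scheme gives each pair of a context and a token its own \emph{clock}, whose tick marks form a Poisson process derived from the key. To sample a token, the generator runs the $K$ clocks of the current context at speeds equal to the model's probabilities, and outputs the token whose clock ticks first. It leaves the clocks where they stopped. The detector asks whether the clocks along the text reach their $m$-th marks unusually early.

This design has two benefits. First, when the distribution is spread over $K$ tokens, pushing a clock past its $m$-th mark takes about $Km$ visits. This gives the factor $K$. Second, the differentiation in Section~\ref{sec:simple} is replaced by an exact independence statement. Suppose that the model's probabilities are normalized gamma weights $\theta$, and let $T$ be the $m$-th mark of a clock. Until that mark is reached, the sum $\theta+T$ is independent of everything the attacker has seen. She may learn that a token is frequent, but she cannot learn whether this is because its weight is large or because its marks are early. In selecting good tokens she necessarily selects early marks.

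\subsection{The Scheme}\label{subsec:scheme}
Fix an efficiently computable \emph{context function} $\phi$ on $\calT^{<L}$. Theorems~\ref{thm:lower} and~\ref{thm:audit} use the identity, but most of the analysis allows any $\phi$, such as the last few tokens of the prefix. A \emph{clock} is a pair $v=(u,a)$ of a context and a token.

Let $F_\sk$ be the sum modulo $1$ of a PRF and an $L^2$-wise independent function, with independent keys sampled by $\Setup$. It is still a PRF, and the second summand makes soundness unconditional. Define
\[
\xi_{v,i}:=\ln\frac1{F_\sk(v,i)},\qquad T_{v,i}:=\xi_{v,1}+\dots+\xi_{v,i},\qquad m:=\Big\lfloor\frac{L}{1600\kappa}\Big\rfloor .
\]
We call $T_{v,i}$ the $i$-th \emph{mark} of $v$. By \eqref{eq:range},
\begin{equation}\label{eq:small}
m\ge2s\qquad\text{and}\qquad\sqrt{smL}=o(L).
\end{equation}
The state holds the position $c_v$ and the number of ticks $n_v$ of each clock. Both are initially $0$, and only clocks that have moved are stored. The generator is Algorithm~\ref{alg:wat}. We call one iteration of its loop a \emph{step}, or a \emph{visit} to the context $u$.

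\begin{algorithm}[ht]
\caption{Stateful watermarking algorithm $\Wat_\sk$}\label{alg:wat}
\KwData{A query $(\prompt,w)$, the key $\sk$, and the state $(c_v,n_v)_v$}
\KwResult{A text extending $w$; the state is updated}
\While{$|w|<L$}{
 $u\gets\phi(w)$ and $p\gets\Model(\prompt,w)$\;
 $R_v\gets T_{v,n_v+1}-c_v$ for each clock $v$ with context $u$\;
 $\delta\gets\min_{a':\,p(a')>0}R_{(u,a')}/p(a')$, and let $a$ attain the minimum\;
 $c_{(u,a')}\gets c_{(u,a')}+\delta\,p(a')$ for each $a'\in\calT$\;
 $n_{(u,a)}\gets n_{(u,a)}+1$\;
 Append $a$ to $w$\;
}
\Return{$w$}\;
\end{algorithm}

For a text $x$, let $v_j:=(\phi(x_{<j}),x_j)$. Let $J(x)$ be the set of positions $j$ whose context $\phi(x_{<j})$ does not occur at an earlier position, and let $C(x):=\{v_j:j\in J(x)\}$. The clocks in $C(x)$ have distinct contexts. When $\phi$ is the identity, $|C(x)|=L$. The detector is Algorithm~\ref{alg:detect}. Its first test resists removal, and its second test provides ordinary completeness.

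\begin{algorithm}[ht]
\caption{Key-only detector $\Detect_\sk$}\label{alg:detect}
\KwData{A text $x$ and the key $\sk$}
\KwResult{Accept or reject}
\lIf{$\sum_{v\in C(x)}(m-T_{v,m})\ge L/20$}{accept}
\For{$i=0,\dots,L-1$}{
 \lIf{$\sum_{j\in J(x),\,j>i}\big(\ln(1/\xi_{v_j,1})-\gamma\big)\ge4\sqrt{\kappa L}$}{accept}
}
reject\;
\end{algorithm}

In the \emph{ideal scheme}, the $\xi_{v,i}$ are independent standard exponentials. By the security of the PRF, an event that can be efficiently tested with oracle access to $F_\sk$ has the same probability in the real and ideal schemes, up to a negligible error.

The \emph{auditing scheme} implements the ideal scheme directly, by drawing each $\xi_{v,i}$ when it is first needed and keeping it in the state. Its detector runs Algorithm~\ref{alg:detect}, drawing any missing values afresh. It also accepts if
\begin{equation}\label{eq:audit}
N\ln(1+\eta)-\eta c\ge2\kappa,\qquad\text{where}\quad N:=\sum_{v\in C(x)}n_v,\quad c:=\sum_{v\in C(x)}c_v,\quad\eta:=\frac{24\kappa}{L}.
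\end{equation}

The \emph{record} of an interaction consists of the model, the user's coins, and the values $(u,p,a,\delta)$ of all steps so far. It determines the state.

\begin{lemma}\label{lem:clocks}
In the ideal scheme, condition on the record after any number of steps.
\begin{enumerate}[(a)]
\item The residuals $R_v=T_{v,n_v+1}-c_v$ and the variables $\xi_{v,i}$ with $i\ge n_v+2$, over all clocks $v$, are independent standard exponentials.
\item In the next step, $a$ and $\delta$ are independent, $a\sim p$, and $\delta$ is a standard exponential.
\end{enumerate}
\end{lemma}
\begin{proof}
Statement (a) holds initially. Suppose it holds before a step, whose $u$ and $p$ are determined by the record. Fix numbers $z_{a'}\ge0$. The density of the event that $a$ wins at time $\delta$ and each other clock $(u,a')$ is left with a residual above $z_{a'}$ is
\[
p(a)e^{-p(a)\delta}\prod_{a'\ne a}e^{-p(a')\delta-z_{a'}}=p(a)\cdot e^{-\delta}\cdot\prod_{a'\ne a}e^{-z_{a'}} .
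\]
This proves (b), and shows that given $(a,\delta)$ the losing clocks have independent standard exponential residuals. The new residual of the winner is its next unused $\xi$. The step does not depend on this variable or on any of the other variables in (a), so (a) holds after the step.
\end{proof}

\begin{theorem}\label{thm:basic}
For every efficiently computable model, the key-only and auditing schemes are undetectable and $\kappa$-sound. If $\phi$ is the identity, they are $13\sqrt{\kappa L}$-complete.
\end{theorem}
\begin{proof}
\emph{Undetectability.} By Lemma~\ref{lem:clocks}(b), an interaction with the ideal scheme has exactly the distribution of an interaction with $\RModel$.

\emph{Soundness.} Fix $x$. Algorithm~\ref{alg:detect} reads at most $mL\le L^2$ values $\xi_{v,i}$, at indices determined by $x$. These are independent standard exponentials in both schemes. The sum $\sum_{v\in C(x)}T_{v,m}$ is a gamma variable with shape $m|C(x)|\le mL$. By Lemma~\ref{lem:tails}(b), the first test accepts with probability at most $e^{-L/(800m)}\le e^{-2\kappa}$. By Lemma~\ref{lem:tails}(c), the second accepts with probability at most $Le^{-2\kappa}$.

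For \eqref{eq:audit}, follow the quantity $(1+\eta)^Ne^{-\eta c}$ during the interaction. A step moves at most one clock of $C(x)$. If the token of that clock has probability $\pi$, then by Lemma~\ref{lem:clocks}(b) the quantity is multiplied by a factor with conditional mean
\[
(1+\eta\pi)\cdot\E e^{-\eta\pi\delta}=1 .
\]
So it is a martingale starting at $1$, and \eqref{eq:audit} holds with probability at most $e^{-2\kappa}$. The total is at most $(L+2)e^{-2\kappa}\le e^{-\kappa}$.

\emph{Completeness.} We may work in the ideal scheme. Condition on the record of the $Q$ earlier queries, and let $x$ be the new response. Let $S$ contain the empty string and all proper prefixes of earlier answers, so that $|S|\le QL+1$. Let $i$ be the least index with $x_{\le i}\notin S$. There are at most $K|S|$ possibilities for $x_{\le i}$. Hence, except with probability $K|S|2^{-\kappa}$, the model gives this prefix probability at least $2^{-\kappa}$.

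For $j>i$ the context $x_{<j}$ is being visited for the first time. Therefore $\xi_{v_j,1}=\delta_j\,p_j(x_j)$, where $\delta_j$ and $p_j$ are the values in step $j$ of this response, and
\[
\sum_{j>i}\Big(\ln\frac1{\xi_{v_j,1}}-\gamma\Big)=\sum_{j>i}\ln\frac1{p_j(x_j)}+\sum_{j>i}\Big(\ln\frac1{\delta_j}-\gamma\Big).
\]
If $x$ has empirical entropy at least $13\sqrt{\kappa L}$, the first sum on the right is at least $(13\sqrt{\kappa L}-\kappa)\ln2\ge8\sqrt{\kappa L}$. Given $x$, the $\delta_j$ are independent standard exponentials, so the second sum is at least $-4\sqrt{\kappa L}$ w.o.p. The second test then accepts.
\end{proof}

\subsection{Every Informed Text Is Watermarked}\label{subsec:informed}
We now describe the models on which removal is hard. Fix $\nu\ge2$ and an efficiently computable \emph{public model}, which assigns to each context $u$ a distribution $\Pub_u$ with all probabilities in $(0,1/\nu]$. It represents what the attacker knows without asking. Fix $b\in[1,m]$ and let $\beta:=b\nu$. For each clock $v=(u,a)$ put $\alpha_v:=\beta\,\Pub_u(a)\le b$, and draw $\theta_v\sim\Gam(\alpha_v)$ independently. Set
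\[
\sigma_u:=\sum_a\theta_{(u,a)}\sim\Gam(\beta),\qquad p_{(u,a)}:=\theta_{(u,a)}/\sigma_u .
\]
The provider's model ignores the prompt, and after the prefix $w$ it gives the token $a$ probability $p_{(\phi(w),a)}$. Its mean is the public model, and it lies closer to the public model as $b$ grows.

\begin{definition}
The \emph{advantage} of a text $x$ is $\Adv(x):=\sum_{v\in C(x)}(\beta p_v-\alpha_v)$. The text is \emph{informed} if $\Adv(x)\ge L/6$.
\end{definition}

A text chosen without queries has expected advantage zero. In the basic case, $\phi$ is the identity, $\Pub$ is uniform, $\nu=K$ and $b=1$. A text is then informed if its tokens have average probability at least $7/(6K)$. By the AM--GM inequality, this includes all texts of perplexity at most $6K/7$.

\begin{lemma}\label{lem:honest}
Draw the model as above and let $x\gets\RModel(\prompt)$. The probability that $|C(x)|=L$ and $x$ is not informed is negligible.
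\end{lemma}
\begin{proof}
Condition on a response $x$ with $|C(x)|=L$. By Bayes' rule, the $p_v$ with $v\in C(x)$ are independent, with distributions $\mathrm{Beta}(\alpha_v+1,\beta-\alpha_v)$. Multiplying such a variable by an independent $\Gam(\beta+1)$ variable gives a $\Gam(\alpha_v+1)$ variable. By Jensen's inequality, $\E e^{-z(\beta+1)p_v}\le(1+z)^{-(\alpha_v+1)}$ for $z\ge0$.

Let $\alpha:=\sum_{v\in C(x)}\alpha_v$. Lemma~\ref{lem:tails}(b), with $A=\alpha+L\le2mL$, shows that w.o.p.\ $(\beta+1)\sum_{v\in C(x)}p_v\ge\alpha+L-2\sqrt{smL}$. Since $\alpha\le\beta L/2$ and $\beta\ge2$, this gives
\[
\Adv(x)\ge\frac{\beta L-\alpha}{\beta+1}-2\sqrt{smL}\ge\frac L3-o(L).\qedhere
\]
\end{proof}

Let an attack $\adv$ interact with our scheme on this random model and output a text $y$. Let $Q=\mathrm{poly}(\lambda)$ bound its number of queries. From now on, $n_v$ and $c_v$ denote values at the end of the interaction, and $d_u$ is the total number of visits to $u$. We measure the attacker's effort by the number of \emph{repeat visits} to the contexts of its output,
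\[
D:=\sum_{(u,a)\in C(y)}(d_u-1)_+ .
\]
In particular, $D$ is at most the total number of tokens generated for $\adv$.

\begin{theorem}\label{thm:unremovable}
For all $\phi,\Pub,\nu,b$ as above and every attack, the probability that $y$ is informed, $y$ is rejected, and
\[
D\le\begin{cases}\nu L\sqrt m/s^2&\text{for the key-only scheme,}\\ \nu Lm/s^2&\text{for the auditing scheme}\end{cases}
\]
is negligible.
\end{theorem}

The proof uses two lemmas about the ideal scheme. The \emph{timed view} consists of the coins of $\adv$ and the triples $(u,a,\delta/\sigma_u)$ of all steps. It includes everything that $\adv$ sees, and it determines $y$ and all $n_v$ and $d_u$.

\begin{lemma}\label{lem:posterior}
Condition on the timed view.
\begin{enumerate}[(a)]
\item The variables $\theta_v+c_v$ are independent, with distributions $\Gam(\alpha_v+n_v)$.
\item The variables $\theta_v+T_{v,m}$, over the clocks with $n_v<m$, are independent, with distributions $\Gam(\alpha_v+m)$.
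\end{enumerate}
\end{lemma}
\begin{proof}
Fix the coins of $\adv$. By Lemma~\ref{lem:clocks}(b), given $\theta$ and the earlier steps, a visit to $u$ produces the token $a$ and the rescaled time $t=\delta/\sigma_u$ with density
\[
p_{(u,a)}\,\sigma_ue^{-\sigma_ut}=\theta_{(u,a)}\prod_{a'}e^{-\theta_{(u,a')}t}.
\]
The choice of the next context and the decision to stop are functions of the earlier tokens. Let $t_u$ be the sum of the rescaled times of the visits to $u$. The likelihood of the timed view is then $\prod_{v=(u,a)}\theta_v^{n_v}e^{-\theta_vt_u}$, so the posterior density of $\theta$ is proportional to
\[
\prod_{v=(u,a)}\theta_v^{\alpha_v+n_v-1}e^{-\theta_v(1+t_u)} .
\]
Thus the variables $\theta_v(1+t_u)$ are independent, with distributions $\Gam(\alpha_v+n_v)$. Each visit to $u$ advances $c_v$ by $\delta p_v=\theta_vt$, so $c_v=\theta_vt_u$. This proves (a).

Conditioning further on $\theta$ amounts to conditioning on the record and on the sums $\sigma_u$, which are independent of the model and of the whole execution. If $n_v<m$, then
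\[
T_{v,m}-c_v=R_v+\xi_{v,n_v+2}+\dots+\xi_{v,m}.
\]
By Lemma~\ref{lem:clocks}(a), these differences are conditionally independent, with distributions $\Gam(m-n_v)$ that do not depend on $\theta$. Adding them to the variables in (a) proves (b).
\end{proof}

Put $G_v:=\theta_v+T_{v,m}-\alpha_v-m$. The next lemma controls the clocks that Lemma~\ref{lem:posterior}(b) leaves out.

\begin{lemma}\label{lem:regular}
W.o.p., every clock $v=(u,a)$ with $d_u\ge1$ satisfies
\[
G_v\le3\sqrt{ms}\qquad\text{and}\qquad n_v\le16s\,d_u/\nu+s .
\]
\end{lemma}
\begin{proof}
The variables $\theta_v$ and $\xi_{v,i}$ of the clocks with context $u$ determine the sequence of tokens that successive visits to $u$ would produce. Call $u$ \emph{irregular} if one of these clocks has $G_v>3\sqrt{ms}$, or if for some $d\le QL$ some token occurs more than $16sd/\nu+s$ times among the first $d$ terms of that sequence.

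The execution does not use these variables before its first visit to $u$. So the event that $u$ is ever visited is independent of the event that $u$ is irregular. At most $QL$ contexts are visited, and hence the probability of visiting an irregular context is at most $QL\cdot\max_u\Pr[u\text{ is irregular}]$. It remains to bound this probability for a fixed $u$.

Since $\theta_v+T_{v,m}\sim\Gam(\alpha_v+m)$ and $\alpha_v\le m$, Lemma~\ref{lem:tails}(a) gives $G_v\le2\sqrt{ms}+s\le3\sqrt{ms}$ except with probability $e^{-s}$.

Next we claim that $\max_ap_{(u,a)}\le8s/\nu$ except with probability $(K+1)e^{-s}$. This is trivial if $\nu\le8s$. Otherwise $\beta>8s$, and outside an event of that probability Lemma~\ref{lem:tails} gives $\sigma_u\ge\beta-\sqrt{2\beta s}\ge\beta/2$ and $\theta_{(u,a)}\le b+\sqrt{2bs}+s\le4bs$ for all $a$. The claim follows from $\beta=b\nu$.

Finally, condition on a model satisfying the claim. By Lemma~\ref{lem:clocks}(b), the number $B$ of occurrences of a given token among the first $d$ terms is binomial with mean $\mu\le8sd/\nu$. As $\E e^B\le e^{(e-1)\mu}$, we have $\Pr[B\ge2\mu+s]\le e^{-s}$. A union bound over the tokens and $d$ finishes the proof.
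\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:unremovable}]
An efficient algorithm with oracle access to $F_\sk$ can sample the model lazily, run the experiment and test the event in question. We may therefore work in the ideal scheme. Write $C:=C(y)$ and $\alpha:=\sum_{v\in C}\alpha_v\le mL$.

\emph{An informed text has large weights.} Condition on the probabilities $p_v$, the variables $\xi_{v,i}$ and the coins of $\adv$. This fixes $y$, and leaves the $\sigma_u$ independent with distribution $\Gam(\beta)$. Let $A:=\beta\sum_{v\in C}p_v=\alpha+\Adv(y)$. The clocks in $C$ have distinct contexts, so for $z\ge0$,
\[
\E\exp\Big(-z\sum_{v\in C}\theta_v\Big)=\prod_{v\in C}(1+zp_v)^{-\beta}\le e^{-Az+Az^2/2},
\]
where we used $p_v^2\le p_v$. By Lemma~\ref{lem:tails}(b), w.o.p.\ $\sum_{v\in C}\theta_v\ge A-\sqrt{2sA}$. The right side is increasing in $A$ for $A\ge s/2$. If $y$ is informed then $A\ge\alpha+L/6$, and this last number lies between $s/2$ and $2mL$. By \eqref{eq:small}, w.o.p.
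\begin{equation}\label{eq:weights}
y\text{ is informed}\quad\Longrightarrow\quad\sum_{v\in C}(\theta_v-\alpha_v)\ge\frac L6-2\sqrt{smL}=\frac L6-o(L).
\end{equation}

\emph{The key-only detector.} The score in the first test equals
\begin{equation}\label{eq:score}
\sum_{v\in C}(m-T_{v,m})=\sum_{v\in C}(\theta_v-\alpha_v)-\sum_{v\in C}G_v .
\end{equation}
Call $v\in C$ \emph{light} if $n_v<m$, and \emph{heavy} otherwise. The timed view determines the set of light clocks. Given the timed view, Lemma~\ref{lem:posterior}(b) shows that the sum of their $G_v$ is a gamma variable of shape at most $2mL$ minus its mean (or is an empty sum). Hence w.o.p.
\[
\sum_{v\text{ light}}G_v\le2\sqrt{smL}+s=o(L).
\]
Now assume the conclusion of Lemma~\ref{lem:regular}. A heavy clock $(u,a)$ has $d_u\ge\nu(m-s)/(16s)\ge\nu m/(32s)$. It also has $d_u\ge m\ge2$, so $d_u-1\ge\nu m/(64s)$. There are thus at most $64sD/(\nu m)$ heavy clocks. When $D\le\nu L\sqrt m/s^2$,
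\[
\sum_{v\text{ heavy}}G_v\le\frac{64sD}{\nu m}\cdot3\sqrt{ms}\le\frac{192L}{\sqrt s}=o(L).
\]
By \eqref{eq:weights} and \eqref{eq:score}, an informed $y$ then has score at least $L/6-o(L)\ge L/20$, and is accepted.

\emph{The auditing detector.} With $N$ and $c$ as in \eqref{eq:audit} for the text $y$,
\[
N-c=\sum_{v\in C}(\theta_v-\alpha_v)-\sum_{v\in C}(\theta_v+c_v-\alpha_v-n_v).
\]
By Lemmas~\ref{lem:posterior}(a) and~\ref{lem:tails}(a), w.o.p.\ the last sum is at most $\sqrt{2s(mL+N)}+s$. When $D\le\nu Lm/s^2$, Lemma~\ref{lem:regular} and \eqref{eq:range} give
\[
N\le\frac{16s(D+L)}\nu+sL\le\frac{16Lm}s+9sL=O\Big(\frac{L^2}{\kappa s}\Big).
\]
The last sum is then $o(L)$, and by \eqref{eq:weights} an informed $y$ has $N-c\ge L/8$. It follows that
\[
N\ln(1+\eta)-\eta c\ge\eta(N-c)-N\eta^2/2\ge3\kappa-O(\kappa/s)\ge2\kappa,
\]
so $y$ is accepted.
\end{proof}

\subsection{From Visits to Queries}
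One query can make as many as $L$ visits. We show that few of them are repeat visits, because an answer quickly moves away from everything generated before.

\begin{lemma}\label{lem:queries}
In the ideal scheme with $\phi$ the identity, w.o.p.\ $D\le8sQ$.
\end{lemma}
\begin{proof}
Let $r:=8s$. Call a prefix $w$ with $|w|+r<L$ \emph{predictable} if the model gives some continuation of $w$ by $r$ tokens probability greater than $e^{-s}$. For every context $u$,
\[
\E\sum_ap_{(u,a)}^2=\sum_a\frac{\alpha_{(u,a)}(\alpha_{(u,a)}+1)}{\beta(\beta+1)}\le\frac{b+1}{\beta+1}\le\frac23 .
\]
Distinct prefixes have independent distributions, so the expected sum of the squared probabilities of the $r$-token continuations of $w$ is at most $(2/3)^r\le e^{-3s}$. By Markov's inequality, $w$ is predictable with probability at most $e^{-s}$.

Say that $w$ is \emph{touched} if it or one of its extensions is ever visited. Until the first such visit, the execution uses no variable attached to $w$ or to its extensions. So being touched is independent of being predictable. Each query touches at most $L$ prefixes. Hence, except with probability $QLe^{-s}$, no visited prefix is predictable.

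Call a visit \emph{late} if it is not among the first $r$ visits made by its query. Condition on the record just before a visit to a prefix $w$ with $|w|+r<L$ that is not predictable. At most $Q$ prefixes of length $|w|+r$ have been visited so far. By Lemma~\ref{lem:clocks}(b), the visit $r$ steps later goes to one of them with probability at most $Qe^{-s}$. Every late visit comes $r$ steps after another visit of the same query. By a union bound over the at most $QL$ visits, w.o.p.\ no late visit is a repeat visit. There are at most $rQ$ other visits.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower} and of the lower bound in Theorem~\ref{thm:audit}]
Take $\phi$ to be the identity. Part (a) is Theorem~\ref{thm:basic}. For (b), let $\Pub$ be uniform, $\nu=K$ and $b=1$, and fix any prompt. For a small enough $c_0$, the query bounds in the theorems imply $Q\le KL\sqrt m/(8s^3)$ and $Q\le KLm/(8s^3)$, respectively. The event in Lemma~\ref{lem:queries} is efficiently testable, so that lemma holds for the real scheme too. Together with Theorem~\ref{thm:unremovable}, it shows that the attack outputs an informed, rejected text with negligible probability. By Lemma~\ref{lem:honest}, $\RModel(\prompt)$ fails to be informed with negligible probability.

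Each of these two experiments inspects the model at no more than $(Q+1)L$ prefixes. Neither probability changes if the coins used to sample the weights at each prefix come from a $(Q+1)L$-wise independent function. Fix the key of that function so as to minimize the sum of the two probabilities. This gives an efficiently computable model for which both are negligible.

Whether a text is informed can be tested with $L$ calls to $\Model$. So if the attack is faithful for this model, its output is informed w.o.p., and is therefore accepted w.o.p.
\end{proof}

\section{Removing Stateful Watermarks}\label{sec:remove}

\subsection{Attacks That Use Knowledge of the Model}\label{subsec:scope}
In the models of Section~\ref{subsec:informed}, distinct contexts have independent distributions and all prompts behave alike. A generic attack must succeed on these models, but an attack on a particular model need not. It may know that two phrases are interchangeable, or that the model will follow an instruction to encode its answer. It may also know a prompt with a known next-token distribution, and use that prompt to learn about the clocks directly. Lemma~\ref{lem:posterior} does not apply in these situations, and we claim no security in them. The attacks in this section use no such knowledge.

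\subsection{Sampling from an Average Without Reading It}
Let $M:=\lceil36KLs^2/\kappa\rceil$. A \emph{stream} is a sequence $X_1,\dots,X_M$ of tokens. Let $q_n$ be the empirical distribution of its first $n$ terms. The stream is \emph{typical} for a distribution $p$ if
\[
\Big|\sqrt{q_n(a)}-\sqrt{p(a)}\Big|\le\sqrt{s/n}\quad\text{for all }n\le M\text{ and }a\in\calT,
\qquad\text{and}\qquad p(X_i)\ge e^{-s}\quad\text{for all }i .
\]

\begin{lemma}\label{lem:typical}
\begin{enumerate}[(a)]
\item A stream of independent samples from $p$ is typical for $p$ except with probability $3KMe^{-s}$.
\item If a stream is typical for $p$ and $q=q_M$, then
\[
\sum_{a:\,q(a)>0}q(a)\Big(\frac{q(a)}{p(a)}\Big)^{1/s}\le1+\frac{9Ks}M .
\]
\end{enumerate}
\end{lemma}
\begin{proof}
(a) The relative entropy, in nats, between Bernoulli distributions with means $z$ and $z'$ is at least $(\sqrt z-\sqrt{z'})^2$. By the Chernoff bound, the first condition fails with probability at most $2e^{-s}$ for each $n$ and $a$. The second fails with probability at most $KMe^{-s}$.

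(b) For $p(a)>0$ put $z_a:=q(a)/p(a)\in[0,e^s]$. Since $\sum_ap(a)z_a=1$, the left side equals $1+\sum_ap(a)f(z_a)$, where
\[
f(z):=z(z^{1/s}-1)-(z-1)/s .
\]
For $z\le4$, the inequality $z^{1/s}\le1+(z-1)/s$ gives $f(z)\le(z-1)^2\le9(\sqrt z-1)^2$. For $4\le z\le e^s$ we have $f(z)\le(e-1)z\le9(\sqrt z-1)^2$. Finally, $p(a)(\sqrt{z_a}-1)^2=(\sqrt{q(a)}-\sqrt{p(a)})^2\le s/M$.
\end{proof}

Algorithm~\ref{alg:lazy} keeps a lower estimate $\ell_n(a)$ of each $q_M(a)$. Whenever an estimate rises, it assigns that much more of the unit interval to $a$. It stops as soon as a private uniform point has been assigned.

\begin{algorithm}[ht]
\caption{Lazy sampler}\label{alg:lazy}
\KwData{A stream $X_1,\dots,X_M$, read on demand}
\KwResult{A token}
Draw $V$ uniformly from $[0,1)$; set $S\gets0$ and $\ell_0\gets0$\;
\For{$n=1,\dots,M$}{
 Read $X_n$ and compute $q_n$\;
 \For{$a\in\calT$}{
  \leIf{$n<M$}{$g\gets\big(\sqrt{q_n(a)}-2\sqrt{s/n}\big)_+^2$}{$g\gets q_M(a)$}
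  $\ell_n(a)\gets\max(\ell_{n-1}(a),g)$\;
  $S\gets S+\ell_n(a)-\ell_{n-1}(a)$\;
  \lIf{$V<S$}{\Return{$a$}}
 }
}
\end{algorithm}

\begin{lemma}\label{lem:lazy}
On every stream, Algorithm~\ref{alg:lazy} returns a token, and reads at most $9\sqrt{KsM}$ terms in expectation. If the stream is typical for some distribution, the token has distribution exactly $q_M$.
\end{lemma}
\begin{proof}
Regard the $\ell_n$ as defined by the stream for all $n\le M$, whether or not the algorithm stops earlier. It returns a token because $\sum_a\ell_M(a)\ge1$. For $n<M$, the inequality $(z-t)_+^2\ge z^2-2zt$ for $z,t\ge0$ and the Cauchy--Schwarz inequality give
\[
\sum_a\ell_n(a)\ge1-4\sqrt{s/n}\sum_a\sqrt{q_n(a)}\ge1-4\sqrt{Ks/n}.
\]
So more than $n$ terms are read with probability at most $4\sqrt{Ks/n}$. Summing over $n$, the expected number read is at most $1+8\sqrt{KsM}\le9\sqrt{KsM}$.

If the stream is typical for $p$, then for all $n\le M$,
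\[
\sqrt{q_n(a)}-2\sqrt{s/n}\le\sqrt{p(a)}-\sqrt{s/M}\le\sqrt{q_M(a)} .
\]
Hence $\ell_M=q_M$. The increments of $S$ then partition $[0,1)$, and those assigned to $a$ have total length $q_M(a)$.
\end{proof}

\subsection{Removing any Stateful Undetectable Watermark}
The attack runs in $L$ rounds. In round $j$ it computes the token $Y_j$ with Algorithm~\ref{alg:lazy}. Each time the sampler reads a term, the attack submits $(\prompt,Y_{<j})$ and supplies the first new token of the answer.

The generator sees when each round stops, and may use this to choose its later answers. It may even reuse the randomness of samples that were never requested. We handle this by analyzing each round given the actual history before it, without assuming any independence between rounds.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $\omega$ consist of the key and all coins of $\Wat$ and $\Detect$. Let $V_j$ be the sampler's uniform point in round $j$, and let $\calF_j$ be the $\sigma$-field generated by $\omega,V_1,\dots,V_j$. The \emph{potential stream} of round $j$ is the sequence of $M$ tokens that the attack would receive if it made all $M$ queries in that round. It is determined by $\calF_{j-1}$, and $Y_j$ is the output of Algorithm~\ref{alg:lazy} on it.

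Let $q^j$ be the empirical distribution of this whole stream, and let $p^j:=\Model(\prompt,Y_{<j})$. Let $\calG_j\in\calF_{j-1}$ be the event that the stream is typical for $p^j$, and let $\calG:=\bigcap_j\calG_j$. By Lemma~\ref{lem:lazy},
\begin{equation}\label{eq:law}
\Pr[Y_j=a\mid\calF_{j-1}]=q^j(a)\qquad\text{on }\calG_j .
\end{equation}

\emph{The potential streams are typical.} Consider a distinguisher that picks a uniform $j\in\{1,\dots,L\}$, runs $j-1$ rounds of the attack, makes all $M$ queries of round $j$, and tests typicality using $\Model$. Against $\Wat_\sk$ the test fails with probability $\frac1L\sum_j\Pr[\neg\calG_j]$. Against $\RModel$ it fails with negligible probability, by Lemma~\ref{lem:typical}(a). By undetectability, $\calG$ holds w.o.p.

\emph{The attack is faithful.} Suppose that it runs against $\RModel$. A uniformly random term of the potential stream has distribution exactly $p^j$. On a typical stream, $Y_j$ has the same conditional distribution as such a term. So the output is within statistical distance $3KMLe^{-s}$ of $\RModel(\prompt)$. By undetectability, running against $\Wat_\sk$ instead gives an indistinguishable output.

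\emph{The output is rejected.} Let $P$ be the distribution of $\RModel(\prompt)$. On $\calG$, define
\[
\Lambda:=\prod_{j=1}^L\frac{q^j(Y_j)}{p^j(Y_j)} .
\]
A product containing an indicator is taken to be zero when the indicator is. By \eqref{eq:law} and Lemma~\ref{lem:typical}(b), the factor $\one_{\calG_j}\,(q^j(Y_j)/p^j(Y_j))^{1/s}$ has mean at most $1+9Ks/M$ given $\calF_{j-1}$. Therefore $\E[\one_\calG\,\Lambda^{1/s}]\le e^{9KLs/M}\le e^{\kappa/(4s)}$, and Markov's inequality gives
\begin{equation}\label{eq:ratio}
\Pr[\calG\text{ and }\Lambda>e^{\kappa/2}]\le e^{-\kappa/(4s)}\le e^{-s/4}.
\end{equation}
Next fix a text $y$. By \eqref{eq:law}, the factor $\one_{\calG_j}\one[Y_j=y_j]\,p^j(Y_j)/q^j(Y_j)$ has mean at most $p^j(y_j)$ given $\calF_{j-1}$. On the event $Y_{<j}=y_{<j}$, this number is the model's probability of $y_j$ after $y_{<j}$. Taking conditional expectations for $j=L,\dots,1$ in turn, we get
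\[
\E\big[\one_\calG\,\one[Y=y]\,\Lambda^{-1}\;\big|\;\omega\big]\le P(y).
\]
The detector's verdict on the output $y$ is a function $\mathrm{acc}(\omega,y)\in\{0,1\}$, and soundness says that $\E_\omega\mathrm{acc}(\omega,y)\le e^{-\kappa}$ for every $y$. Hence
\begin{equation}\label{eq:change}
\Pr[\calG,\ \Lambda\le e^{\kappa/2},\ Y\text{ is accepted}]\le e^{\kappa/2}\sum_yP(y)\E_\omega\mathrm{acc}(\omega,y)\le e^{-\kappa/2}.
\end{equation}
By \eqref{eq:ratio} and \eqref{eq:change}, the output is rejected w.o.p.

\emph{The number of queries.} Let $N_j\le M$ be the number of queries in round $j$, and let $\mu:=9\sqrt{KsM}$. By Lemma~\ref{lem:lazy}, $\E[N_j\mid\calF_{j-1}]\le\mu$, and so $\E[e^{N_j/M}\mid\calF_{j-1}]\le e^{(e-1)\mu/M}$. It follows that
\[
\Pr\Big[\sum_jN_j>2L\mu\Big]\le e^{-(3-e)L\mu/M}=e^{-\Omega(\sqrt{L\kappa/s})},
\]
which is negligible by \eqref{eq:range}. We may therefore halt the attack after $2L\mu=O(KL^{3/2}s^{3/2}/\sqrt\kappa)$ queries.
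\end{proof}

This proof used the fact that the detector is key-only in one place: the verdict had to be a function of $\omega$ and $y$. An auditing detector can also see how long each round lasted. Making all rounds equally long takes this information away.

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:audit}]
In each round, make all $M$ queries and use $V_j$ to choose one of the $M$ tokens uniformly. This takes $LM=O(KL^2s^2/\kappa)$ queries, and \eqref{eq:law} still holds.

When the output is $y$, the queries made are exactly those of the user $\mathcal B_y$ who submits each proper prefix of $y$ in order, $M$ times each. The final state, and with it the verdict, is therefore a function of $\omega$ and $y$. Soundness for the text $y$ and the user $\mathcal B_y$ gives $\E_\omega\mathrm{acc}(\omega,y)\le e^{-\kappa}$. The proofs of typicality, faithfulness and rejection now apply unchanged.
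\end{proof}

\section{Open Problems}\label{sec:open}
Our generator's state grows with the number of queries it has answered. With no state, removal takes at most $L$ queries, and with unlimited state it takes $\widetilde\Theta(KL^{3/2}/\sqrt\kappa)$. What is the cost with a bounded amount of state? We do not know the answer even when the state is only a global query counter.

Our hard models treat all prompts alike. Can a key-only detector force the same cost when the model also has prompts whose answer distributions the attacker knows, or when the distributions at different contexts are correlated in a way the attacker understands?

Finally, our bounds leave a gap of $s^{O(1)}$, and the constants in the lower bounds are far too weak to give guarantees at practical text lengths. It would be interesting to find the cost of removal for realistic models, in which many tokens are almost determined and the others have heavy-tailed distributions.

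\end{document}
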